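\documentclass[10pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\Bcal}{\mathcal B}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bp}{\noindent\textbf{Proof.}\ }
\newcommand{\ep}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Unit Disk Coloring Below the Factor Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of channels needed by a wireless network in which links at distance at most one interfere, that is, the chromatic number $\chi$ of a unit disk graph. A greedy algorithm from 1991 uses at most $3\omega-2$ channels, where $\omega$ is the clique number, and it has been a long-standing problem whether the factor $3$ can be lowered. We prove that $\chi\le 2.15\,\omega+C$ for an absolute constant $C$, and give a randomized polynomial-time algorithm that finds such an allocation from the positions of the links. The factor is also slightly smaller than the one previously known for fractional colorings. For intersection graphs of translates of any planar convex body, we lower the factor from $3$ to $7/3+o(1)$ as $\omega$ grows. The proof represents allocations in thin strips by fractional matchings, selects these by a Kullback--Leibler projection, and rounds them jointly through a single bipartite matching.
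\end{abstract}

\section{Introduction}

A wireless network can serve more links than it has channels because distant links may share a channel. The classical model of this spatial reuse \cite{hale} places the links in the plane and lets two of them interfere when their distance is at most one. The conflict graph is then a {\it unit disk graph}, and an interference-free allocation is a proper coloring. The clique number $\omega$ is a lower bound on the number $\chi$ of channels required. It can be computed in polynomial time, whereas computing $\chi$ is NP-hard \cite{ccj}.

In this paper, we ask how much spectrum beyond $\omega$ may be needed. Serving the links greedily from left to right takes at most $3\omega-2$ channels \cite{peeters,marathe}. To our knowledge, it has remained open whether the factor $3$ can be replaced by any smaller constant, either in the bound on $\chi/\omega$ or in the approximation ratio. We show that it can.

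Our method comes from the \textsc{ColorBand} algorithms, which Lelarge, Proutiere and Talebi \cite{lpt} designed for learning channel allocations, building on \cite{hw}. These algorithms maintain a point in the convex hull of the allocations. The point is obtained by a Kullback--Leibler (KL) projection, which for bipartite matchings rescales rows and columns. A matching is then drawn with this point as its mean. We apply the same two operations offline. In a thin strip, an allocation is a bipartite matching that joins each link to the next user of its channel. Overlapping strips yield a good fractional allocation, and the difficulty is to round it, because each link belongs to many strips. The product form of the KL projection, combined with planar geometry, implies that very few links have edges of large weight both to their left and to their right. Once these links are removed, the edges of large weight from all the strips form one bipartite graph, in which we can draw a matching. The edges of small weight are handled by concentration. Our results are as follows.
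\begin{itemize}
\item For any interference norm:\\
(a) We show that if the plane is covered $k$ times by thin strips, then almost all links can be distributed among the strips so that each strip needs only $(1+o(1))\omega/k$ channels (Theorem~\ref{thm:split}).\\
(b) We deduce that $\chi\le(7/3+o(1))\omega$ (Theorem~\ref{thm:norm}).
\item For unit disk graphs: We propose \textsc{ColorStrip-2}, which runs in expected polynomial time and uses at most $(\gamma+\epsilon)\omega+C_\epsilon$ channels for any fixed $\epsilon>0$ (Theorem~\ref{thm:disk}), where
\begin{equation}\label{eq:gamma}
\gamma=1+\frac{12\sqrt3}{\pi}\sin\frac{\pi}{18}=2.1488\ldots
\end{equation}
\end{itemize}

{\bf Related work.} The bound $3\omega-2$ is due to Peeters \cite{peeters}; see also \cite{marathe}. Gr\"af, Stumpf and Wei\ss enfels \cite{gsw} reach the same factor by using the fact that strips of width $\sqrt3/2$ induce perfect graphs. Kim, Kostochka and Nakprasit \cite{kkn} extend $3\omega-2$ to translates of any planar convex body. In the other direction, $\chi/\omega$ can be as large as $3/2$ \cite{mpw}. Better upper bounds are known in special cases, such as random positions \cite{mm} and graphs of stability number two \cite{bruhn}. The distributed version of the problem is studied in \cite{ejm}.

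The closest earlier result is that of Gerke and McDiarmid \cite{gm}. By averaging over shifted strips, they bound the {\it fractional} chromatic number of a unit disk graph by $(1+2/\sqrt3)\omega\approx2.155\,\omega$. We start from their construction. A fractional allocation lets each link divide its time among several channels, so their result does not bound $\chi$.

Several other ingredients have precedents. The connection between matchings that cannot be spread out and induced matchings appears in \cite{gkk}. Treating edges of large and small weight separately is a standard device in stochastic matching \cite{bfhr}. Lemma~\ref{lem:round} is a local version of the rounding procedures of \cite{afk,cvz}, which cut alternating paths into short pieces. The last step of \textsc{ColorStrip-2}, which assigns channels at random and then removes conflicts, follows a familiar pattern \cite{mr}.

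\section{Models and Objectives}

\subsection{Links and interference}

Let $\|\cdot\|$ be a norm on $\RR^2$ with unit ball $D$, and write $|\cdot|$ for the Euclidean norm. The network is a set $V$ of $n\ge1$ links. Each link has a position in the plane, denoted by the same letter, and positions may coincide. In the conflict graph $G$, distinct links $u,v$ are adjacent if $\|u-v\|\le1$. The Euclidean norm gives the unit disk graphs. Taking $D=A-A$ gives the intersection graphs of translates of a convex body $A$.

Throughout, $h=\sqrt3/2$. The following normalization is proved in Appendix~\ref{app:coord}.

\begin{lemma}\label{lem:coord}
After a linear change of coordinates, $\rho:=\max_{z\in D}z_2\le4h/3$, and for all $z=(z_1,z_2)$,
\begin{align}
|z_2|\le h\ \text{ and }\ |z_1|\le1-|z_2|/\sqrt3\quad&\Longrightarrow\quad z\in D,\label{eq:inner}\\
z\in D\quad&\Longrightarrow\quad|z_1|\le1+|z_2|/\sqrt3.\label{eq:outer}
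\end{align}
\end{lemma}

We work in these coordinates. Then $|z|\le1/2$ implies $z\in D$, and $z\in D$ implies $|z_1|<2$ and $|z|<3$. Let $e^\perp$ denote the rotation of $e$ by $\pi/2$. A Euclidean unit vector $e$ is an {\it axis} if (\ref{eq:inner}) and (\ref{eq:outer}) hold with $z_1=\ip ze$ and $z_2=\ip z{e^\perp}$. Thus $(1,0)$ is always an axis. For the Euclidean norm we keep the usual coordinates, so that $\rho=1$ and every unit vector is an axis.

For each $z\ne0$ we fix a subgradient $g(z)$ of the norm, in such a way that $g(-z)=-g(z)$. It is nonzero and satisfies
\begin{equation}\label{eq:subgrad}
\|z'\|\ge\|z\|+\ip{g(z)}{z'-z},\qquad\forall z'\in\RR^2.
\end{equation}
In the Euclidean case, $g(z)=z/|z|$.

\subsection{Allocations and objectives}

An allocation gives one channel to each link, with different channels for adjacent links. For $U\subset V$, let $\chi(U)$ be the least number of channels needed to serve $U$. We write $\chi=\chi(V)$, and $\omega$ for the clique number of $G$. We seek bounds on $\chi$ that depend on $\omega$ only, however large $n$ is.

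To remove the dependence on $n$, we use the Lov\'asz local lemma in the following form \cite{mt}. Consider finitely many events determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $d$ events, itself included. If $3pd\le1$, then some outcome avoids all the events. Such an outcome is found by resampling, with an expected number of resamplings at most linear in the number of events.

\section{Optimal Allocation in a Strip}

A {\it strip} of length $\ell\ge1$ is a rectangle
$$
B=\{z:\ a\le\ip z{e_B}<a+\ell,\ \ b\le\ip z{e_B^\perp}<b+h\},
$$
where $e_B$ is an axis. Let $V_B$ be the set of links in $B$, and $n_B=|V_B|$. For $u,v\in V_B$, write $u\prec v$ if $\|v-u\|>1$ and $\ip{v-u}{e_B}>0$. By (\ref{eq:inner}), any two distinct non-adjacent links of $V_B$ are comparable, and
\begin{equation}\label{eq:half}
u\prec v\quad\Longrightarrow\quad\ip{v-u}{e_B}>1/2\quad\text{and}\quad\ip{g(v-u)}{e_B}>0.
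\end{equation}
For the last inequality, apply (\ref{eq:subgrad}) with $z=v-u$ and $z'=z-\ip z{e_B}e_B\in D$.

Give each $v\in V_B$ two {\it ports} $v^+$ and $v^-$. Let $H_B$ be the bipartite graph on these ports that has an edge $u^+v^-$ whenever $u\prec v$. Ports of different strips are regarded as distinct. A {\it fractional matching} is a nonnegative vector $x$ of edge weights whose sum at every node is at most one. Its size is $\|x\|_1$. The next lemma is well known for the Euclidean norm \cite{gsw}.

\begin{lemma}\label{lem:strip}
For $U\subset V_B$, let $\nu(U)$ be the largest size of a fractional matching of $H_B$ that uses only ports of links in $U$. Then $\chi(U)=|U|-\nu(U)\le\omega$.
\end{lemma}

\bp
We check that $\prec$ is transitive. Let $u\prec v\prec w$, and write $z'=v-u$, $z''=w-v$ and $z=w-u$ in the coordinates of the strip. The heights of $u,v,w$ lie in an interval of length $h$, so $|z_2'|+|z_2''|+|z_2|\le2h=\sqrt3$. By (\ref{eq:inner}),
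$$
z_1=z_1'+z_1''>2-(|z_2'|+|z_2''|)/\sqrt3\ge1+|z_2|/\sqrt3,
$$
and (\ref{eq:outer}) gives $u\prec w$. So $\prec$ is a partial order whose chains are the independent sets and whose antichains are the cliques. By Dilworth's theorem, $U$ can be partitioned into at most $\omega$ chains. The least number of chains equals $|U|$ minus the largest size of a matching on the ports of $U$ \cite{fulkerson}. Finally, the fractional matching polytope of a bipartite graph is the convex hull of its matchings \cite{schrijver}.
\ep

\section{Link Splitting Problem}

A {\it $k$-cover} is a family $\Bcal$ of strips of a common length $\ell$ such that every point of the plane lies in exactly $k$ of them. We wish to assign each link to one of its $k$ strips, so that each strip needs about $\omega/k$ channels.

Independent random choices do not achieve this. Place $\omega$ antipodal pairs of links on two short opposite arcs of a circle whose diameter is slightly larger than one, so that only antipodal links are non-adjacent. If each link is kept independently with probability $1/k$, about $(2/k-1/k^2)\omega$ channels are still needed. Here the two links of a pair have to be assigned together. The KL projection will identify the pairs that need this treatment.

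In this section, the constants in $O(\cdot)$ may depend on $k$, $\ell$ and the parameter $R$ of Theorem~\ref{thm:split}, and on nothing else. A strip can be partitioned into $O(1)$ {\it cells} of Euclidean diameter at most $1/2$. The links in a cell form a clique, so $n_B=O(\omega)$. By comparing areas, a disk of radius $r$ meets at most $k\pi(r+\ell+1)^2/(\ell h)$ strips. In particular, each strip meets $O(1)$ others. We ignore strips that contain no link, and set
$$
\eta=\omega^{-1/10},\qquad\Lambda=\omega^{1/10}\log\omega,\qquad\delta=\omega^{-2/3}.
$$
We may assume that $\omega$ exceeds a large constant, since Theorem~\ref{thm:split} otherwise holds with no link assigned.

\subsection{KL projection}

Let $\Pcal_B$ be the fractional matching polytope of $H_B$. For nonnegative vectors indexed by the edges $f$ of $H_B$, let
$$
\kl(x,x')=\sum_f\Big(x_f\log\frac{x_f}{x'_f}-x_f+x'_f\Big).
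$$
Define $x^B$ as the minimizer of $\kl(\cdot,x')$ over $\Pcal_B$, where all entries of $x'$ equal $\exp(\Lambda)$.

\begin{lemma}\label{lem:proj}
There are multipliers $\lambda_p\in[0,\Lambda+\log n_B]$, one for each port $p$, such that
\begin{equation}\label{eq:product}
x^B_{pp'}=\exp(\Lambda-\lambda_p-\lambda_{p'})\qquad\text{for every edge $pp'$ of $H_B$}.
\end{equation}
Moreover, $\|x^B\|_1\ge n_B-\omega-O(\omega^{9/10})$.
\end{lemma}

\bp
The polytope contains a positive vector, and $x\log x$ has derivative $-\infty$ at $0$. Hence $x^B$ is positive. The KKT conditions give (\ref{eq:product}) with $\lambda_p\ge0$, where $\lambda_p=0$ unless the weights at $p$ sum to one. In the latter case $1\le n_B\exp(\Lambda-\lambda_p)$, which gives the upper bound on $\lambda_p$.

By Lemma~\ref{lem:strip}, $H_B$ has a matching $M$ with at least $n_B-\omega$ edges. The inequality $\kl(x^B,x')\le\kl(M,x')$ reads
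$$
(\Lambda+1)\big(\|M\|_1-\|x^B\|_1\big)\le\sum_fx^B_f\log(1/x^B_f).
$$
Each port $v^+$ has at most $n_B-1$ edges, of total weight at most one, so these edges contribute at most $\log n_B$ to the right-hand side. Thus $\|M\|_1-\|x^B\|_1\le(n_B\log n_B)/\Lambda=O(\omega^{9/10})$.
\ep

An edge $f$ of $H_B$ is {\it heavy} if $x_f^B\ge\delta$, and {\it light} otherwise. The following lemma is the main step of the paper. It says that few links have heavy edges pointing to opposite sides.

\begin{lemma}\label{lem:two}
Fix $B,B'\in\Bcal$, possibly equal, signs $\sigma,\sigma'\in\{+,-\}$, and a unit vector $e$. Let $W$ be the set of $v\in V_B\cap V_{B'}$ for which there are links $w,w'$ such that $v^\sigma w^{-\sigma}$ is a heavy edge of $H_B$, $v^{\sigma'}(w')^{-\sigma'}$ is a heavy edge of $H_{B'}$, and
$$
\ip{g(w-v)}e>0>\ip{g(w'-v)}e.
$$
Then $|W|=O(\Lambda^2/\delta)$.
\end{lemma}

\bp
For each $v\in W$, fix such links $w_v,w_v'$. There are $\alpha_v,\alpha_v'>0$ and $\tau_v\in\RR$ with
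\begin{equation}\label{eq:comb}
\alpha_v\,g(w_v-v)+\alpha'_v\,g(w_v'-v)=\tau_v\,e^\perp.
\end{equation}
Partition $W$ according to the cell of $B$ that contains $v$, the integer part of the multiplier of $v^\sigma$ in $B$, the integer part of the multiplier of $v^{\sigma'}$ in $B'$, and whether $\tau_v\ge0$. There are $O(\Lambda^2)$ classes. We show that each has at most $6/\delta$ members.

In a given class, choose $v$ to maximize $\ip v{e^\perp}$ if the coefficients $\tau$ are nonnegative, and to minimize it otherwise. Every $u$ in the class then satisfies $\ip{\tau_ve^\perp}{v-u}\ge0$. By (\ref{eq:comb}),
$$
\ip{g(w_v-v)}{v-u}\ge0\qquad\text{or}\qquad\ip{g(w'_v-v)}{v-u}\ge0.
$$
Suppose that the first inequality holds. Then (\ref{eq:subgrad}) gives $\|w_v-u\|\ge\|w_v-v\|>1$. Since $|u-v|\le1/2$, it follows from (\ref{eq:half}) that $\ip{w_v-u}{e_B}$ and $\ip{w_v-v}{e_B}$ have the same sign. So $u^\sigma w_v^{-\sigma}$ is an edge of $H_B$. The multipliers of $u^\sigma$ and $v^\sigma$ differ by less than one, so by (\ref{eq:product}) this edge has weight at least $\delta/3$. The weights at the port $w_v^{-\sigma}$ sum to at most one. Hence at most $3/\delta$ members $u$ satisfy the first inequality. The same argument in $H_{B'}$ applies to the second.
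\ep

Fix a unit vector $e_0$ that is orthogonal to none of the vectors $g(w-v)$ with $v,w\in V$ and $\|w-v\|>1$. A heavy edge between ports of $v$ and $w$ {\it points right} at $v$ if $\ip{g(w-v)}{e_0}>0$, and {\it points left} at $v$ otherwise. Since $g$ is odd, every heavy edge points right at one end and left at the other. A link $v$ is {\it bad} if at least one of the following holds:
\begin{itemize}
\item[(i)] among its heavy edges in all the strips, one points right at $v$ and another points left at $v$;
\item[(ii)] in some strip, both $v^+$ and $v^-$ have a heavy edge.
\end{itemize}
The other links are {\it good}. Apply Lemma~\ref{lem:two} with $e=e_0$ for (i). For (ii), apply it with $B'=B$, $\sigma=+$, $\sigma'=-$ and $e=e_B$, using (\ref{eq:half}). As each strip meets $O(1)$ others, we obtain
\begin{equation}\label{eq:bad}
|\{v\in V_B:\ v\text{ is bad}\}|=O(\Lambda^2/\delta)=O(\omega^{13/15}\log^2\omega)=O(\omega^{9/10}),\qquad\forall B\in\Bcal.
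\end{equation}

\subsection{Selecting a matching}

We next need to turn a fractional matching into a matching while nearly preserving many local statistics. In a multigraph, a {\it test} is a linear form in the edge variables, written as
$$
T(Y)=\sum_v\sum_{f\ni v}a_{v,f}Y_f.
$$
Its {\it profile} is the vector $c$ with entries $c_v=\max_{f\ni v}|a_{v,f}|$. The test {\it involves} the nodes with $c_v\ne0$. The following lemma is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $y$ be a fractional matching of a finite bipartite multigraph with degrees at most $\Delta$. Consider a family of tests such that each test involves at most $\Delta$ nodes and each node is involved in at most $\Delta$ tests. For every integer $L\in[2,\Delta]$, there is a matching $Y$ such that every test $T$ of the family, with profile $c$, satisfies
$$
|T(Y)-T(y)|\le C_0\Big(\frac{\log\Delta}{L}\,\|c\|_1+\sqrt{L\log\Delta}\;\|c\|_2\Big),
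$$
where $C_0$ is an absolute constant.
\end{lemma}

We apply the lemma to the following multigraph. In each $H_B$, delete the ports of bad links, and let $\tilde x^B$ be the restriction of $(1-\eta)x^B$ to the remaining edges. These edges keep their status as heavy or light. By Lemma~\ref{lem:proj} and (\ref{eq:bad}),
\begin{equation}\label{eq:size}
\|\tilde x^B\|_1\ge n_B-\omega-O(\omega^{9/10}).
\end{equation}
For a remaining port $p$, let $q_p$ and $m_p$ be the total $\tilde x^B$-weights of its heavy and light edges, respectively, and put $r_p=1-q_p$. Then
\begin{equation}\label{eq:room}
r_p\ge m_p+\eta.
\end{equation}
The multigraph $\Gamma$ has a node for each good link. It has two kinds of edges, each with a label in $\Bcal$ and a weight $y_f$:
\begin{itemize}
\item Each remaining heavy edge $f=u^+v^-$ of $H_B$ gives an edge between $u$ and $v$, also called $f$, with label $B$ and weight $\tilde x^B_f/k$.
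\item Each good $v\in V_B$ is joined to a new node of degree one, by an edge with label $B$ and weight $(1-q_{v^+}-q_{v^-})/k$.
\end{itemize}
Since good links do not satisfy (i), $\Gamma$ is bipartite. Since they do not satisfy (ii), one of $q_{v^+},q_{v^-}$ is zero, so all weights are nonnegative. At a good link $v\in V_B$, the edges labelled $B$ have total weight $1/k$. Hence $y$ is a fractional matching of $\Gamma$, with total weight exactly one at every good link.

\subsection{Splitting the links: \textsc{Split} Algorithm}

For Section~\ref{sec:disk}, we also need to control some weighted counts. Let $\Phi$ be a family of functions $\phi(v,B)\in[0,1]$, defined for $B\in\Bcal$ and $v\in V_B$. We say that $\phi$ involves $v$ if $\phi(v,B)\neq0$ for some $B$. The family is {\it $R$-local} if each function involves at most $R\omega$ links and each link is involved in at most $R\omega$ functions.

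\begin{algorithm}[ht]
\caption{\textsc{Split}}
\begin{algorithmic}
\STATE {\bf Input:} A $k$-cover $\Bcal$ and an $R$-local family $\Phi$.
\STATE Compute the KL projection $x^B$ for each strip $B$.
\STATE Remove the bad links, and build $\Gamma$ and $y$.
\STATE Select a matching $Y$ of $\Gamma$ by Lemma~\ref{lem:round}, with $L=\lceil\omega^{1/4}\rceil$ and the tests (\ref{eq:T1})--(\ref{eq:T4}).
\STATE Return, for each $B$, the set $U_B$ of links covered by an edge of $Y$ with label $B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:split}
\textsc{Split} returns disjoint sets $U_B\subset V_B$ such that:
\begin{itemize}
\item[(a)] $\chi(U_B)\le\omega/k+O(\omega^{9/10})$ for every $B\in\Bcal$;
\item[(b)] the links outside $\bigcup_BU_B$ induce a graph of maximum degree $O(\omega^{9/10})$;
\item[(c)] for every $\phi\in\Phi$,
$$
\sum_B\sum_{v\in U_B}\phi(v,B)\le\frac1k\sum_B\sum_{v\in V_B}\phi(v,B)+O(\omega^{9/10}).
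$$
\end{itemize}
\end{theorem}

\bp
The sets are disjoint because $Y$ is a matching. Let $V_B'$ be the set of good links of $V_B$. The proof has three steps.

\paragraph{\underline{Step 1.}} We define the tests. For $v\in V'_B$, let $I_{v,B}(Y)$ be the sum of $Y_f$ over the edges of $\Gamma$ at $v$ with label $B$. For a port $p$ of $v$ in $B$, let $\xi_p(Y)$ be the same sum without the heavy edges at $p$. Then $I_{v,B}(y)=1/k$ and $\xi_p(y)=r_p/k$. When $Y$ is a matching, $I_{v,B}(Y)$ is the indicator of $v\in U_B$. Likewise, $\xi_p(Y)$ is the indicator that $v\in U_B$ and no heavy edge at $p$ is selected. We use the tests
\begin{align}
T_p(Y)&=\sum_{p':\,pp'\text{ light}}\frac{k\,\tilde x^B_{pp'}}{r_{p'}}\,\xi_{p'}(Y)&&\text{for each remaining port $p$ of each $B$},\label{eq:T1}\\
T_B(Y)&=\sum_{v\in V'_B}\Big(1-\frac{m_{v^+}-\eta}{r_{v^+}}\Big)\xi_{v^+}(Y)&&\text{for each $B$},\label{eq:T2}\\
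S_B(Y)&=\sum_{v\in V'_B}\ \sum_{B'\ni v}I_{v,B'}(Y)&&\text{for each $B$},\label{eq:T3}\\
S_\phi(Y)&=\sum_B\sum_{v\in V'_B}\phi(v,B)\,I_{v,B}(Y)&&\text{for each $\phi\in\Phi$}.\label{eq:T4}
\end{align}
The degrees of $\Gamma$ are at most $k(1+1/\delta)$. Each test involves $O(\omega)$ nodes, and each node is involved in $O(\omega)$ tests. So Lemma~\ref{lem:round} applies with $\Delta$ a constant multiple of $\omega$.

\paragraph{\underline{Step 2.}} We bound the errors. Light edges have weight below $\delta$, and $r_{p'}\ge\eta$. The profile of $T_p$ therefore satisfies $\|c\|_1\le k/\eta$ and $\|c\|_2\le k\sqrt\delta/\eta$. Since $T_p(y)=m_p$, for large $\omega$ we get
\begin{equation}\label{eq:Tp}
|T_p(Y)-m_p|=O\big(\omega^{-3/20}\log\omega+\omega^{-13/120}\sqrt{\log\omega}\big)\le\eta.
\end{equation}
The other profiles have $O(\omega)$ nonzero entries, each at most $2$; for $T_B$ this follows from (\ref{eq:room}). The errors of these tests are $O(\omega^{3/4}\log\omega)$.

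The test $S_\phi$ now gives (c). Since $S_B(y)=|V_B'|$, all but $O(\omega^{9/10})$ good links of each strip are assigned. By (\ref{eq:bad}), each strip contains $O(\omega^{9/10})$ unassigned links in total. The neighbors of a link are covered by $O(1)$ strips, which proves (b).

\paragraph{\underline{Step 3.}} We prove (a). Fix $B$, and define weights on the remaining edges of $H_B$ by
$$
\bar x_{pp'}=
\begin{cases}
Y_{pp'}&\text{if $pp'$ is heavy},\\[1mm]
\dfrac{k\,\tilde x^B_{pp'}\,\xi_p(Y)\,\xi_{p'}(Y)}{r_p\,r_{p'}}&\text{if $pp'$ is light}.
\end{cases}
$$
These weights use only ports of links in $U_B$. Let $p$ be such a port. If $\xi_p(Y)=0$, exactly one heavy edge at $p$ is selected, and the total weight at $p$ is one. If $\xi_p(Y)=1$, the total weight at $p$ is $T_p(Y)/r_p$, which lies in $[(m_p-\eta)/r_p,\,1]$ by (\ref{eq:room}) and (\ref{eq:Tp}). So $\bar x$ is a fractional matching. Summing the unused capacity over the ports $v^+$ with $v\in U_B$, and applying Lemma~\ref{lem:strip}, we get
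$$
\chi(U_B)\le|U_B|-\|\bar x\|_1\le T_B(Y)\le T_B(y)+O(\omega^{9/10}).
$$
Finally, by (\ref{eq:size}),
$$
T_B(y)=\frac1k\sum_{v\in V_B'}(1-q_{v^+}-m_{v^+}+\eta)\le\frac{(1+\eta)n_B-\|\tilde x^B\|_1}{k}\le\frac\omega k+O(\omega^{9/10}).
$$
\ep

\section{Channel Allocation Problem}

We now allocate channels to the whole network. Each strip receives a set of channels, called its {\it palette}, and distant strips share a palette. Palettes with different indices are disjoint. The algorithms have an integer parameter $s$, and the constants in $O(\cdot)$ now depend on $s$ only.

\subsection{General norms: \textsc{ColorStrip-1} Algorithm}

For $a,b\in\ZZ$, let
$$
B(a,b)=[a,a+s)\times[bh/s,(b+s)h/s).
$$
These strips form an $s^2$-cover.

\begin{algorithm}[ht]
\caption{\textsc{ColorStrip-1}}
\begin{algorithmic}
\STATE {\bf Initialization:} Set $t=\lceil s\rho/h\rceil$.
\STATE Run \textsc{Split} on the strips $B(a,b)$ with $\Phi=\emptyset$, and set $\kappa=\max_B\chi(U_B)$.
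\STATE Serve each $U_{B(a,b)}$ from a palette of $\kappa$ channels indexed by $(a\bmod(s+2),\ b\bmod(s+t))$.
\STATE Serve the unassigned links greedily with new channels.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:norm}
For every $\epsilon>0$ there are $s$ and $C_\epsilon$ such that, for every norm and every network, \textsc{ColorStrip-1} returns an allocation with at most $(1+\rho/h+\epsilon)\omega+C_\epsilon$ channels. In particular,
$$
\chi\le(7/3+\epsilon)\,\omega+C_\epsilon.
$$
\end{theorem}

For unit disk graphs, $1+\rho/h=1+2/\sqrt3$. The fractional bound of \cite{gm} therefore holds asymptotically for $\chi$ itself.

\medskip
\bp
Two points in different strips with the same palette differ by more than $2$ in the first coordinate, or by more than $th/s\ge\rho$ in the second. They do not interfere, so the allocation is proper. By Theorem~\ref{thm:split}(a) and (b), the number of channels is at most
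$$
(s+2)(s+t)\frac{\omega}{s^2}+O(\omega^{9/10})\le\Big(1+\frac2s\Big)\Big(1+\frac\rho h+\frac1s\Big)\omega+O(\omega^{9/10}).
$$
Recall that $\rho/h\le4/3$. Choose $s$ so that the coefficient of $\omega$ is at most $1+\rho/h+\epsilon/2$, and bound the last term by $\epsilon\omega/2+C_\epsilon$.
\ep

\subsection{Unit disk graphs: \textsc{ColorStrip-2} Algorithm}\label{sec:disk}

For the Euclidean norm, we can use strips in many directions. We can then afford to bring strips with the same palette slightly closer than distance one, since a given pair of adjacent links straddles the gap in few directions.

For $j\in\{1,\ldots,s\}$, let $B(j,a,b)$ be the rotation of $B(a,b)$ about the origin by $2\pi j/s$, and let $e_j$ be its axis. These strips form a $k$-cover with $k=s^3$. Put
$$
\beta=\pi/18,\qquad t=\lceil(s\cos\beta)/h\rceil,
$$
and for $B=B(j,a,b)$ let $B^\downarrow=B(j,a,b-s-t)$.

Order the links by their first coordinate, breaking ties arbitrarily. Let $N(w)$ be the set of neighbors of $w$, and $N^-(w)$ the set of those that precede $w$. A sector of radius one and angle $\pi/3$ has diameter one, so
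\begin{equation}\label{eq:deg}
|N(w)|\le6\omega,\qquad|N^-(w)|\le3\omega.
\end{equation}
Let $\Phi$ consist of the functions
$$
\phi_{w,B_0}(v,B)=\mathbf 1\{v\in N(w),\ B=B_0\},\qquad
\phi_w(v,B)=\mathbf 1\{v\in N^-(w)\}\,\frac{|N(v)\cap V_{B^\downarrow}|}{6\omega},
$$
where $w\in V$ and $B_0$ ranges over the strips that contain a neighbor of $w$. By (\ref{eq:deg}), $\Phi$ is $R$-local with $R=O(1)$.

\begin{algorithm}[ht]
\caption{\textsc{ColorStrip-2}}
\begin{algorithmic}
\STATE Run \textsc{Split} on the strips $B(j,a,b)$ with the family $\Phi$.
\STATE Set $\kappa=\max(\lceil\omega/k\rceil,\max_B\chi(U_B))$. Partition each $U_B$ into $\kappa$ chains, possibly empty.
\STATE Give $B(j,a,b)$ a palette of $\kappa$ channels indexed by $(j,\ a\bmod(s+2),\ b\bmod(s+t))$.
\STATE Independently in each strip, assign the channels to the chains by a uniformly random bijection.
\STATE Call $v\in U_B$ {\it evicted} if a neighbor of $v$ in $U_{B^\downarrow}$ was given the same channel.
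\STATE Resample the bijections as in the local lemma, until (\ref{eq:X}) holds for every link $w$.
\STATE Serve the evicted links greedily, in order, with new channels.
\STATE Serve the unassigned links greedily with further new channels.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:disk}
Let $\gamma=2.1488\ldots$ be defined by (\ref{eq:gamma}). For every $\epsilon>0$ there are $s$ and $C_\epsilon$ such that, for every unit disk graph, \textsc{ColorStrip-2} returns an allocation with at most $(\gamma+\epsilon)\omega+C_\epsilon$ channels. In particular, there is an absolute constant $C$ such that
$$
\chi\le2.15\,\omega+C.
$$
\end{theorem}

\bp
As before, we may assume that $\omega$ is large. Two different strips with the same palette are at distance more than one, unless they are $B$ and $B^\downarrow$ for some $B$. Indeed, in all other cases they are separated by at least $2$ along their axis, or by at least $h+2\cos\beta$ across it. So every conflict involves an evicted link, and the final allocation is proper.

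For adjacent links $u,v$, define
$$
\theta(u,v)=\frac1k\,|\{B:\ v\in B,\ u\in B^\downarrow\}|.
$$
We first bound this quantity. Fix $j$, and put $d_j=\ip{v-u}{e_j^\perp}$. The strips $B(j,a,b)$ that contain $v$ correspond to $s$ values of $a$ and $s$ values of $b$. As $b$ varies, the height of $v$ above the lower side of $B$ takes nonnegative values spaced by $h/s$. If $u\in B^\downarrow$, this height is less than $d_j-\cos\beta$. This leaves at most $1+(s/h)(d_j-\cos\beta)^+$ values of $b$. Now $d_j=|v-u|\cos(\psi_0+2\pi j/s)$ for some $\psi_0$, where $|v-u|\le1$. The function $\psi\mapsto(\cos\psi-\cos\beta)^+$ is $1$-Lipschitz, so
\begin{equation}\label{eq:theta}
\theta(u,v)\le\frac1s+\frac1h\Big(\frac1{2\pi}\int_{-\beta}^{\beta}(\cos\psi-\cos\beta)\,d\psi+\frac\pi s\Big)\le\frac{\sin\beta-\beta\cos\beta}{\pi h}+\frac5s=:\bar\theta.
\end{equation}

Let $X_w$ be the number of evicted links in $N^-(w)$. A link of $U_B$ and a link of $U_{B^\downarrow}$ receive the same channel with probability $1/\kappa\le k/\omega$. Hence $\EE[X_w]\le\mu_w$, where
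\begin{align*}
\mu_w&:=\frac k\omega\sum_B\ \sum_{v\in U_B\cap N^-(w)}|N(v)\cap U_{B^\downarrow}|\\
&\le\frac1\omega\sum_B\ \sum_{v\in U_B\cap N^-(w)}|N(v)\cap V_{B^\downarrow}|+O(\omega^{9/10})\\
&\le\frac1\omega\sum_{v\in N^-(w)}\ \sum_{u\in N(v)}\theta(u,v)+O(\omega^{9/10})\\
&\le18\,\bar\theta\,\omega+O(\omega^{9/10}).
\end{align*}
The first inequality applies Theorem~\ref{thm:split}(c) to $\phi_{v,B^\downarrow}$ in each of the at most $3\omega$ terms. The second applies it to $\phi_w$. The third uses (\ref{eq:deg}) and (\ref{eq:theta}).

The variable $X_w$ depends on the bijections of $O(1)$ strips. By (\ref{eq:half}), a chain has at most $2s+1$ links. Exchanging two channels in one strip can change the status only of the links in the two chains concerned, and in the two chains with these channels in the strip above. So it changes $X_w$ by $O(1)$. Reveal the $O(\omega)$ values of the relevant bijections one at a time. The resulting martingale has increments $O(1)$, and Azuma's inequality shows that
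\begin{equation}\label{eq:X}
X_w\le\mu_w+\omega^{9/10}
\end{equation}
fails with probability at most $\exp(-\Omega(\omega^{4/5}))$. Each of these events shares bijections with $O(\omega)$ others. By the local lemma, (\ref{eq:X}) can be made to hold for all $w$ at once.

The evicted links then need at most $1+\max_wX_w$ channels. By Theorem~\ref{thm:split}, the palettes contain $s(s+2)(s+t)\omega/s^3+O(\omega^{9/10})$ channels, and the unassigned links need $O(\omega^{9/10})$. The total is at most
$$
\Big[\Big(1+\frac2s\Big)\Big(1+\frac{\cos\beta}h+\frac1s\Big)+\frac{18(\sin\beta-\beta\cos\beta)}{\pi h}+\frac{90}s\Big]\omega+O(\omega^{9/10}).
$$
Since $18\beta=\pi$, the bracket tends to $1+(18\sin\beta)/(\pi h)=\gamma$ as $s\to\infty$. We conclude as in Theorem~\ref{thm:norm}.
\ep

\begin{corollary}\label{cor}
There is an absolute constant $\epsilon_0>0$ such that every unit disk graph satisfies $\chi\le(3-\epsilon_0)\omega$. Moreover, its fractional chromatic number is at most $\gamma\omega$.
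\end{corollary}

\bp
Take $C\ge4$ in Theorem~\ref{thm:disk}. If $\omega\ge2C$, then $\chi\le2.65\,\omega$. Otherwise, the greedy bound \cite{peeters} gives $\chi\le3\omega-2\le(3-1/C)\omega$. So $\epsilon_0=1/C$ works.

For the second claim, replace each link by $m$ links at the same position. The new graph has clique number $m\omega$, and its chromatic number is at least $m$ times the fractional chromatic number of $G$. Apply Theorem~\ref{thm:disk}, divide by $m$, and let $m\to\infty$ and then $\epsilon\to0$.
\ep

\subsection{Implementation}

\begin{proposition}
Fix $\epsilon>0$. Given the positions of the links of a unit disk graph, an allocation with at most $(\gamma+\epsilon)\omega+C_\epsilon$ channels can be found in expected polynomial time.
\end{proposition}

Since $\chi\ge\omega$, this gives an asymptotic approximation ratio below $2.15$. Taking the better of this allocation and the greedy one gives a ratio of $3-\epsilon_0$ on all instances, as in Corollary~\ref{cor}.

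\medskip
\bp
We compute $\omega$ in polynomial time \cite{ccj}, and use the greedy algorithm if $\omega$ is below the constant required in the proofs. Only $O(n)$ strips contain links. The vector $e_0$ has to avoid $O(n^2)$ directions. Optimal chain partitions are obtained from maximum bipartite matchings.

The projections need not be exact. The objective is strongly convex on $\Pcal_B$, so convex programming finds in polynomial time a point $\hat x^B\in\Pcal_B$ with $\|\hat x^B-x^B\|_1\le\delta/2$. We run \textsc{Split} with $\hat x^B$ in place of $x^B$. An edge that is heavy for $\hat x^B$ has $x^B$-weight at least $\delta/2$. Lemma~\ref{lem:two}, with $\delta/2$ in place of $\delta$, therefore still gives (\ref{eq:bad}), and (\ref{eq:size}) also remains valid. The rest of the proof uses no other property of the projection.

The remaining steps are the $O(\log\omega)$ applications of the local lemma in Appendix~\ref{app:round} and the one in Theorem~\ref{thm:disk}. Each has polynomially many events, which can be checked and resampled in polynomial time.
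\ep

\section{Conclusion}

We have shown that the factor $3$ in the classical bound for coloring unit disk graphs is not optimal: $2.15\,\omega+O(1)$ channels always suffice, and can be allocated in expected polynomial time. For an arbitrary planar norm, the factor is at most $7/3+o(1)$. Both bounds rest on the fact that KL projections in overlapping strips can be rounded together through one bipartite matching. We have not determined the best asymptotic factor for unit disk graphs, which lies between $3/2$ and $\gamma$. Our additive constant is large, so the greedy bound remains better for small $\omega$. It would also be useful to obtain the same guarantee from the conflict graph alone, without the positions of the links.

\appendix

\section{Proof of Lemma \ref{lem:coord}}\label{app:coord}

Fix $\zeta_0$ of norm one. As $\zeta$ moves from $\zeta_0$ to $-\zeta_0$ along the boundary of $D$, the value $\|\zeta-\zeta_0\|$ varies continuously from $0$ to $2$. So some $\zeta_1$ of norm one satisfies $\|\zeta_1-\zeta_0\|=1$. After a linear change of coordinates, the six points $\zeta_i=(\cos\frac{i\pi}3,\sin\frac{i\pi}3)$, with indices modulo $6$, all have norm one. Their convex hull lies in $D$, which is (\ref{eq:inner}).

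Let $F_i$ be a linear functional with $F_i(\zeta_i)=1$ and $F_i\le1$ on $D$, and put $t_i=F_i(\zeta_{i-1})$. Since $\zeta_{i-1}+\zeta_{i+1}=\zeta_i$, we have $F_i(\zeta_{i+1})=1-t_i$, and hence $t_i\in[0,1]$. Some index satisfies $t_{i+1}\ge t_i$. After a rotation by a multiple of $\pi/3$, we may assume that $t_2\ge t_1$.

We have $F_0(z)=z_1+(1-2t_0)z_2/\sqrt3$. Together with $D=-D$, this gives (\ref{eq:outer}).

To bound $\rho$, write $z\in D$ as $\alpha\zeta_1+\alpha'\zeta_2$, so that $z_2=(\alpha+\alpha')h$. The functionals $F_1$ and $F_2$ give
$$
\alpha+(1-t_1)\alpha'\le1,\qquad t_2\alpha+\alpha'\le1.
$$
If $\alpha<0$, the second inequality yields $\alpha+\alpha'\le1$. If $\alpha\ge0$, it remains true with $t_1$ in place of $t_2$. Adding the two inequalities with weights $1-t_1$ and $t_1$ then gives $(1-t_1+t_1^2)(\alpha+\alpha')\le1$. Since $1-t_1+t_1^2\ge3/4$, we get $\alpha+\alpha'\le4/3$.
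\ep

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

Let $i_0=\lceil\log_2(\Delta L)\rceil$, and round every $y_f$ down to a multiple of $2^{-i_0}$. This changes a test with profile $c$ by at most $\Delta2^{-i_0}\|c\|_1\le\|c\|_1/L$. We then perform stages $i=i_0,\ldots,1$. Stage $i$ turns a fractional matching with weights in $2^{-i}\ZZ$ into one with weights in $2^{-i+1}\ZZ$, so the final vector is a matching.

\paragraph{\underline{Step 1.}} We describe stage $i$. Call an edge {\it odd} if its weight is an odd multiple of $2^{-i}$. At each node, pair up the odd edges, leaving at most one unpaired. Following the pairs decomposes the odd edges into open and closed trails. Closed trails have even length, because the multigraph is bipartite. Divide each trail into blocks of $L$ consecutive edges and a remainder of fewer than $L$ edges. We perform two experiments in turn.
\begin{itemize}
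\item[(A)] Independently in each block, choose a uniformly random edge, declare it {\it cut}, and decrease its weight by $2^{-i}$.
\item[(B)] Call a {\it piece} a maximal run of uncut edges in a trail; a closed trail with no cut edge is a single piece. Each piece has fewer than $3L$ edges. Add $+2^{-i}$ and $-2^{-i}$ alternately along each piece, with an independent uniform choice of the first sign.
\end{itemize}
Every odd edge changes by exactly $\pm2^{-i}$, so the new weights are nonnegative and lie in $2^{-i+1}\ZZ$. Two edges paired at a node change by a total of at most zero: either they receive opposite signs, or one of them is cut. If a node has an unpaired edge, its total weight before the stage is an odd multiple of $2^{-i}$, hence at most $1-2^{-i}$. So every outcome is a fractional matching.

\paragraph{\underline{Step 2.}} We choose the outcomes. Consider a test with profile $c\ne0$. The coefficient $a_f$ of an edge $f=uv$ satisfies $|a_f|\le c_u+c_v$. Each node has at most $2^i$ odd edges, so
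$$
\sum_{f\text{ odd}}|a_f|\le2^i\|c\|_1,\qquad\sum_{f\text{ odd}}a_f^2\le2^{i+1}\|c\|_2^2.
$$
In (A), each odd edge is cut with probability at most $1/L$, so the mean change of the test is at most $\|c\|_1/L$ in absolute value. In (B), the mean change is zero, whatever the outcome of (A).

In either experiment, the change is a sum of independent terms indexed by disjoint groups $P$, the blocks or the pieces, each with at most $3L$ odd edges. The term of $P$ is at most $b_P=2^{-i}\sum_{f\in P}|a_f|$ in absolute value. By the Cauchy--Schwarz inequality,
$$
\sum_Pb_P^2\le6L\,2^{-i}\|c\|_2^2.
$$
By Hoeffding's inequality, the change deviates from its mean by more than
$$
\varepsilon_i=\|c\|_2\sqrt{120\,L\,2^{-i}\log\Delta}
$$
with probability at most $2\Delta^{-10}$. A test depends on at most $\Delta^2$ groups, and a group affects at most $6L\Delta\le6\Delta^2$ tests. Since $3\cdot2\Delta^{-10}\cdot6\Delta^4\le1$ for $\Delta\ge2$, the local lemma applies. We use it first to fix the outcome of (A), and then to fix that of (B). Every test then changes by at most $\|c\|_1/L+2\varepsilon_i$ during stage $i$.

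\paragraph{\underline{Step 3.}} Summing over the initial rounding and all the stages, we obtain
$$
|T(Y)-T(y)|\le\frac{i_0+1}{L}\,\|c\|_1+2\|c\|_2\sqrt{120\,L\log\Delta}\ \sum_{i\ge1}2^{-i/2}.
$$
Since $i_0\le2\log_2\Delta+1$, this is the required bound.
\ep

\end{document}
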